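# Spurious local minima of kernel policies begin at an exact Lipschitz radius around the linear-quadratic regulator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding nonlinear features to the policy of a linear-quadratic regulator can create spurious local minima. We determine how close to the Riccati policy they can come. There is a critical radius $r_*$, which depends only on $(A,B,Q,R)$ and is at least one in natural units. If a policy differs from the Riccati policy by a map with Lipschitz constant below $r_*$, then stationarity implies global optimality, for every kernel and every initial distribution. For every larger radius, some smooth kernel has a nondegenerate spurious local minimum, provided the optimal closed loop is not nilpotent. For nearly linear plants, stationary points inside the critical radius are quasi-optimal, with excess cost measured against the best of all controllers. A policy gradient method achieves a bound of the same form without any excitation assumption.

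## 1 Introduction

Policy gradient methods tune a controller by descending a cost that is rarely convex. In the linear-quadratic regulator (LQR) this does no harm, because the cost of linear policies is gradient dominated [3]. Many learned controllers, however, add a nonlinear correction to a linear design.

Han, Razaviyayn and Xu [1], building on Qu, Yu, Low and Wierman [2], study the policies $u=-K_1x-K_2\phi(x)$ for a plant whose nonlinearity uses the same kernel $\phi:\mathbb R^n\to\mathbb R^d$. They prove strong convexity on a ball around a Riccati-based policy $K^{\rm lin}$. The radius of this ball is proportional to $\sigma_x$, a lower bound on the second-moment matrix of $(x_0,\phi(x_0))$. The Lipschitz constants of $\phi$ and its Jacobian must be $O(\sigma_x^2)$. If $|x_0|\le D_0$, then $\sigma_x\le{\rm Lip}(\phi)^2D_0^2/d$, so the guarantee weakens when features are added or scaled down.

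We ask what remains when neither the kernel nor the distribution is fixed. *How far from $K^{\rm lin}$ is the nearest spurious local minimum, over all kernels and all initial distributions?* If a correction $v$ is measured by its gain $\sup|v(x)|/|x|$, the answer is zero. If it is measured by its Lipschitz constant, the answer is positive and has an exact formula.

**Our Contributions.**

- For linear plants we identify the critical radius $r_*$ (Theorem 4.2). Below it, the cost satisfies a star-convexity inequality from every initial state. Above it, spurious minima exist, and in a scalar example they are arbitrarily bad (Proposition 5.1).
- The radius lies between the small-gain radius and $\pi/2$ times that radius. It can be strictly larger than the small-gain radius (Proposition 4.1).
- For nearly linear plants we bound the excess cost of every stationary point by an explicit multiple of the approximation error of the class (Theorem 4.4), and we analyze a gradient method (Theorem 4.5). The permitted nonlinearity does not depend on $\sigma_x$, on $d$, or on the curvature of features that appear only in the policy.

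**Related Work.** Three lines of research bear on the question.

The first concerns nonlinear policies for LQR. The closest work is by Chen and Agazzi [5]. They construct a spurious minimum for a discounted scalar plant, using steep spikes visited by atoms of the initial distribution. They also prove convergence in an unquantified neighborhood of the optimum and use it in a homotopy on the discount factor. Our construction borrows their use of localized features and atoms, and reaches the exact threshold. Rodriguez-Gil and Uribe [6] prove gradient dominance for scalar ReLU policies without biases.

The second concerns general conditions for a benign landscape. Bhandari and Russo [4] rely on exact or approximate closure under policy improvement, which kernel classes need not have. Shakeri, Baranyi and Mesbahi [7] prove a star-convexity identity for gain-scheduled LQR with a modified gradient, and pass to the true gradient under an assumed mismatch bound. Our inequality concerns the true gradient. Star-convexity fails globally even for linear policies [3, Lemma 2].

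The third supplies our tools. Positive realness is used to prove convergence in system identification by Ljung [8] and by Hardt, Ma and Recht [9]. Small-gain and multiplier arguments go back to Zames [10], and separation proofs of the necessity of multipliers appear in [11]. The bound $h\le1$ below is a form of Kalman's return difference identity [12]. Theorem 4.4 has the shape of Céa's lemma [13], and Theorem 4.5 uses the self-bounding argument of [14].

**Notation.** We write $|\cdot|$ for Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. The symbol $\|\cdot\|$ denotes the norm of the sequence space $\ell_2$ and of operators on it. Maps and matrices act on sequences term by term. The Jacobian of a map $v$ is $v'$.

## 2 Problem Setup

Following [1], consider
$$x_{t+1}=Ax_t+Bu_t+f(x_t),\qquad f=C\phi,\qquad x_t\in\mathbb R^n,\ u_t\in\mathbb R^p .$$
The policies are $u_t=-K\psi(x_t)$, where $\psi(x)=(x,\phi(x))$. Let $V_K(x_0)=\sum_{t\ge0}(x_t^\top Qx_t+u_t^\top Ru_t)$, and let $V^\star(x_0)$ be the infimum of this sum over *all* control sequences. Put
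$$\Delta_K=V_K-V^\star,\qquad \mathcal C(K)=\mathbb E_{x_0\sim\mathcal D}V_K(x_0),\qquad \mathcal C^\star=\mathbb E_{x_0\sim\mathcal D}V^\star(x_0).$$
Gradients of $V_K$ and $\mathcal C$ are taken with respect to $K$.

**Assumption 2.1.** The matrices $Q,R$ are positive definite, $(A,B)$ is controllable, and $B$ has full column rank. The kernel $\phi$ is $C^1$ and globally Lipschitz, with $\phi(0)=0$. The distribution $\mathcal D$ is supported in $\{|x|\le D_0\}$.

This assumption holds throughout, and $\ell_\psi={\rm Lip}(\psi)$.

**Normalization.** Let $P$ be the stabilizing solution of the Riccati equation. We change state and input coordinates so that
$$Q=I,\qquad R+B^\top PB=I .$$
The initialization of [1] is then $K^{\rm lin}=B^\top P\,(A,\ C)$. The matrix $M=(I-BB^\top P)A$ is Schur stable. Since $\det(I-BB^\top P)=\det R$, it is invertible whenever $A$ is.

Write $e_t=u_t+K^{\rm lin}\psi(x_t)$, $\tilde f=(I-BB^\top P)f$ and $\tilde P=P-PBB^\top P$. The Riccati equation reads $P=I+A^\top\tilde PA$. Substitution and completion of the square give
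$$x_{t+1}=Mx_t+Be_t+\tilde f(x_t),\tag{2.1}$$
$$|x_t|^2+u_t^\top Ru_t+x_{t+1}^\top Px_{t+1}-x_t^\top Px_t=|e_t|^2+g(x_t),\tag{2.2}$$
where $g(x)=f(x)^\top\tilde P(2Ax+f(x))$.

Under the policy $K$ we have $e_t=v_K(x_t)$, where $v_K=(K^{\rm lin}-K)\psi$. We study the closed convex sets
$$\mathcal B(r)=\{K:\ {\rm Lip}(v_K)\le r\}.$$

**The critical radius.** Define
$$(Hy)_t=\sum_{k<t}M^{t-1-k}By_k,\qquad h=\|H\|=\max_\omega|(e^{i\omega}I-M)^{-1}B| .$$
Let $r_*$ be the supremum of all $r\ge0$ for which some $N\in\mathbb R^{p\times p}$ with $N+N^\top\succ0$ satisfies
$$\sum_t\langle Ny_t,y_t\rangle\ \ge\ r\sum_t|Ny_t|\,|(Hy)_t|\qquad\text{for all }y\in\ell_2 .\tag{2.3}$$
For a single input, $N$ cancels and $1/r_*=\sup_{\|y\|=1}\sum_t|y_t|\,|(Hy)_t|$.

## 3 Proposed Algorithm

**Choice of Preconditioner.** We call $(N,s)$ a *certificate for $r$* if $s<1$ and
$$\|I-N^\top(I-FH)\|\le s\tag{3.1}$$
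for every sequence $F=(F_t)$ of $p\times n$ matrices with $|F_t|\le r$. Taking $F=0$ shows that $N$ is invertible. If $hr<1$, then $(I,hr)$ is a certificate.

Every $r<r_*$ has a certificate. Indeed, let $N$ satisfy (2.3) for some $r_1>r$. Then
$$\langle y,N^\top(I-FH)y\rangle\ge(1-r/r_1)\langle Ny,y\rangle\ge\mu\|y\|^2$$
with $\mu>0$ independent of $F$. Hence
$$\|I-\tau N^\top(I-FH)\|^2\le1-2\tau\mu+\tau^2|N|^2(1+hr)^2,$$
and $\tau N$ gives a certificate for small $\tau>0$.

**Update Rule.** Fix a closed convex set $\mathcal K\subseteq\mathcal B(r)$ and $K^{(0)}\in\mathcal K$. One may take $\mathcal B(r)$ itself, or the Frobenius ball of radius $r/\ell_\psi$ around $K^{\rm lin}$. Given the initial state $\xi_m$ of episode $m$, set
$$K^{(m+1)}=\Pi_{\mathcal K}\big(K^{(m)}-\eta N^{-1}\nabla V_{K^{(m)}}(\xi_m)\big),\tag{3.2}$$
where $\Pi_{\mathcal K}$ is the Frobenius projection. If $p=1$ or $N=I$, this is ordinary projected policy gradient. We use exact gradients of single trajectories. These can be computed once $(A,B,C)$ is known, for instance from the least-squares step of [1].

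We call $K\in\mathcal B(r)$ *stationary* if $\langle N^{-1}\nabla\mathcal C(K),K-\bar K\rangle\le0$ for all $\bar K\in\mathcal B(r)$. This includes every zero of $\nabla\mathcal C$ in $\mathcal B(r)$.

## 4 Main Results

We first estimate $r_*$, then show that it is the exact threshold, and finally treat nonlinear plants. The supporting lemmas are proved in Section 6.

### 4.1 Size of the Critical Radius

**Proposition 4.1.**

(a) We have $1\le 1/h\le r_*\le \pi/(2h)$.

(b) If $h$ is attained at $\omega=0$ or $\omega=\pi$, then $r_*=1/h$.

(c) If $p=1$ and $h$ is attained only at $\pm\omega$, with $\omega\in(0,\pi)\setminus\{\pi/2\}$, then $r_*>1/h$.

Part (c) applies to plants with a resonance. For these, the small-gain theorem does not give the threshold.

*Proof.* (a) Summing (2.2) with $f=0$ and $x_0=0$ gives $\|He\|\le\|e\|$, so $h\le1$. The choice $N=I$ and the Cauchy–Schwarz inequality give $r_*\ge1/h$.

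Suppose (2.3) holds. Choose $\omega$ and a unit vector $a\in\mathbb C^p$ such that $b=(e^{i\omega}I-M)^{-1}Ba$ has norm $h$. For a complex vector $z$, write $z(\vartheta)={\rm Re}(ze^{i\vartheta})$. Test (2.3) with $y_t=a(\omega t+\vartheta)$ for $t<T$ and $y_t=0$ afterwards. For $t<T$ we have $(Hy)_t=b(\omega t+\vartheta)-M^tb(\vartheta)$. Average over $\vartheta$, divide by $T$ and let $T\to\infty$:
$$r\ {\rm avg}\,|Na(\vartheta)|\,|b(\vartheta)|\le{\rm avg}\,|Na(\vartheta)|\,|a(\vartheta)|\le|Na|/2 .$$

For every $z$ there are $\lambda\in[0,1]$ and $\vartheta_0$ such that
$$|z(\vartheta)|=|z|\big(\lambda\cos^2(\vartheta-\vartheta_0)+(1-\lambda)\sin^2(\vartheta-\vartheta_0)\big)^{1/2}.$$
By concavity of the square root, $|z(\vartheta)|$ is at least $|z|$ times a convex combination of shifts of $|\cos\vartheta|$. The product of two such shifts has average $\frac12{\rm avg}\,|\cos2\vartheta+{\rm const}|\ge1/\pi$. Thus $r|Na|h/\pi\le|Na|/2$.

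(b) Take $a$ and $b$ real and fix $\vartheta=0$. The same test gives $r|Na|h\le\langle Na,a\rangle\le|Na|$.

(c) Suppose $r_*=1/h$. Along some sequence of unit vectors $y\in\ell_2$ we have $\sum|y_t||(Hy)_t|\to h$. Hence $\|Hy\|\to h$ and $\sum(|(Hy)_t|-h|y_t|)^2\to0$. Extend $y$ by zero to negative times. By Parseval's identity, its spectrum concentrates at $\pm\omega$.

Write $b=(e^{i\omega}I-M)^{-1}B=\alpha+\beta e^{-i\omega}$ with real vectors $\alpha,\beta$. Then both $y_{t+1}-2y_t\cos\omega+y_{t-1}$ and $(Hy)_t-\alpha y_t-\beta y_{t-1}$ tend to zero in $\ell_2$. Therefore $\sum_t\Psi(y_{t-1},\dots,y_{t+2})\to0$, where
$$\Psi(z_{-1},\dots,z_2)=\sum_{j=0}^1(z_{j+1}-2z_j\cos\omega+z_{j-1})^2+\sum_{j=0}^2\big(|\alpha z_j+\beta z_{j-1}|-h|z_j|\big)^2 .$$
Since $\Psi$ is continuous and homogeneous of degree two, it must vanish at some $z\ne0$. There $z_j={\rm Re}(we^{ij\omega})$ for some complex $w\neq0$.

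The real quadratic form $\zeta\mapsto|{\rm Re}(b\zeta)|^2-h^2({\rm Re}\,\zeta)^2$ on $\mathbb C$ then vanishes on the three distinct lines through $w$, $we^{i\omega}$ and $we^{2i\omega}$. It is therefore zero, and taking $\zeta=i$ shows that $b$ is real. The imaginary part of $(e^{i\omega}I-M)b=B$ now gives $b=0$, a contradiction. ∎

### 4.2 The Exact Threshold for Linear Plants

In this subsection $C=0$. By (2.2), $V^\star(x)=x^\top Px$, and $\Delta_K(x_0)=\|e\|^2$ along every trajectory that tends to zero.

**Theorem 4.2.**

(a) Let $r<r_*$ and let $(N,s)$ be a certificate for $r$. For every kernel, every $K\in\mathcal B(r)$ is globally exponentially stabilizing and satisfies
$$\big\langle N^{-1}\nabla V_K(x_0),\,K-K^{\rm lin}\big\rangle\ \ge\ V_K(x_0)-V^\star(x_0)\qquad\text{for all }x_0 .\tag{4.1}$$
Hence, for every $\mathcal D$, every stationary point in $\mathcal B(r)$ has cost $\mathcal C^\star$.

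(b) Suppose $M$ is not nilpotent. Let $r>r_*$ and $\nu\in(0,1)$. There are a compactly supported $C^\infty$ kernel with $d=p$, a finitely supported $\mathcal D$ with $\mathbb E[\psi\psi^\top]\succ0$, and a policy $K^\circ\in\mathcal B(r)$ such that
$$\nabla\mathcal C(K^\circ)=0,\qquad\nabla^2\mathcal C(K^\circ)\succ0,\qquad\mathcal C(K^\circ)>\mathcal C^\star .$$
This policy is globally exponentially stabilizing, and $|v_{K^\circ}(x)|\le\nu|x|$ for all $x$. A nondegenerate spurious minimum persists for all sufficiently small $C$, and when the atoms of $\mathcal D$ are replaced by narrow smooth densities.

Part (a) is uniform over kernels, so it also covers trainable features. Consider a network of any depth, with a linear output layer and a linear skip connection, whose last hidden layer satisfies Assumption 2.1. Every critical point at which its correction has Lipschitz constant below $r_*$ is globally optimal. Part (b) shows that the slope of the correction decides the matter, since the gain can be arbitrarily small at a spurious minimum.

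*Proof of (a).* Lemma 6.1 gives stability and justifies differentiation. Put $L=N^{-\top}$ and $F_t=v_K'(x_t)$. Moving $K$ in the direction $L(K-K^{\rm lin})$ changes $v_K$ at rate $Lv_K$. The corresponding derivative $y$ of the sequence $e$ therefore satisfies
$$y=FHy+Le .\tag{4.2}$$
Thus $e=N^\top(I-FH)y$, and (3.1) gives $\|y-e\|\le\|y\|$. The left side of (4.1) equals
$$2\langle e,y\rangle=\|e\|^2+\|y\|^2-\|y-e\|^2\ge\|e\|^2 .\qquad∎$$

*Proof of (b).* Fix $r_1\in(r_*,r)$. A *pattern* is a pair of finitely supported sequences $F_t\in\mathbb R^{p\times n}$ and $e_t\in\mathbb R^p$ with $|F_t|\le r_1$. It prescribes the Jacobians and values of a correction along one trajectory. Its *gradient* is the matrix $G\in\mathbb R^{p\times p}$ defined by
$$\langle G,L\rangle=\langle e,(I-FH)^{-1}Le\rangle\qquad\text{for all }L\in\mathbb R^{p\times p}.$$
The inverse exists because $FH$ is nilpotent.

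*Step 1: patterns whose gradients cancel.* Let $b_1,\dots,b_p$ be the standard basis of $\mathbb R^p$. For $i\le p$, let pattern $i$ have $F^i=0$, $e^i_0=e^i_1=b_i$, and $e^i_t=0$ afterwards. By Lemma 6.2, we can add patterns $p+1,\dots,k$ so that $\sum_{i\le k}G_i=0$. Choose $T$ such that all these patterns vanish after time $T$.

*Step 2: separated trajectories.* Since $M$ is not nilpotent, some orbit $(M^t\xi)_{t\ge0}$ never reaches zero. Its points are distinct because $M$ is stable. Let $\xi_1,\dots,\xi_k$ be multiples of $\xi$, and let $\zeta_1,\dots,\zeta_n$ be nonzero multiples of the standard basis vectors of $\mathbb R^n$.

By avoiding countably many values for each multiple, we arrange that every point $M^t\xi_i$ with $t\le T$ is nonzero and occurs only once in these $k+n$ orbits. The orbits accumulate only at zero. So for some $\sigma>0$, each of these finitely many points is more than $5\sigma$ away from zero and from all other orbit points.

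Put $x^i_t=M^t\xi_i+\tau(He^i)_t$. For small $\tau>0$ we have $|x^i_t-M^t\xi_i|\le\sigma$ for all $i$ and $t$. The closed balls of radius $\sigma$ around the points $x^i_t$, $t\le T$, are then disjoint. They lie at positive distance from zero, from the points $x^i_t$ with $t>T$, and from the orbits of the $\zeta_j$.

*Step 3: the kernel.* Let $\chi$ be a smooth cutoff that equals one near zero and is supported in the open unit ball. Set $\phi=0$ outside the balls. On them, set
$$\phi(x^i_t+z)=\tau e^i_t\,\chi(z/\sigma)+\beta^i_t(z).$$
Here $\beta^i_t$ is a bump from Lemma 6.3. Near zero it equals $\kappa|z|^2b_i$ if $i\le p$ and $t=1$, and $F^i_tz$ otherwise. Fix $\tau$ small. Then, for every $\kappa>0$, the bumps can be chosen so that ${\rm Lip}(\phi)<r$ and $|\phi(x)|\le\nu|x|/2$.

Parametrize the policies by $v_K(x)=Ex+\Theta\phi(x)$. At $(E,\Theta)=(0,I)$, the trajectory from $\xi_i$ is $x^i$. The kernel vanishes near the origin. Hence, for nearby parameters, the cost from each of our initial states is a finite sum of smooth terms plus an LQR cost. In particular it is smooth.

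*Step 4: a minimum in $\Theta$.* Let $W(E,\Theta)=\sum_i\Delta_K(\xi_i)$. Then $W(0,I)>0$. The computation behind (4.2) gives
$$\nabla_\Theta W(0,I)=2\tau^2\sum_iG_i=0 .$$
For $i\le p$, $E=0$ and $\Theta=I+\lambda L$ with $\lambda$ small,
$$\Delta_K(\xi_i)=|(I+\lambda L)b_i|^2\Big(\tau^2+\big(\tau+\kappa\lambda^2\tau^2|BLb_i|^2\big)^2\Big).$$
The terms with $i>p$ are locally independent of $\kappa$. So $\nabla^2_\Theta W(0,I)[L,L]$ is a fixed quadratic form plus $4\kappa\tau^3\|BL\|_F^2$. Since $B$ is injective, we can fix $\kappa$ so large that $\nabla_\Theta^2W(0,I)\succ0$.

*Step 5: a minimum in all parameters.* Near $(0,I)$, the trajectories from the $\zeta_j$ miss the support of $\phi$. Their total excess cost is
$$U(E)=\sum_{j,t}|E(M+BE)^t\zeta_j|^2 ,$$
with $\nabla U(0)=0$ and $\nabla^2U(0)\succ0$. Let $\mathcal D$ give relative weight one to each $\zeta_j$ and $\mu$ to each $\xi_i$. Then $\mathcal C-\mathcal C^\star$ is a positive multiple of $U+\mu W$.

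Consider the equations
$$\nabla U+\mu\nabla_EW=0,\qquad\nabla_\Theta W=0 .$$
At $\mu=0$ they have the solution $(0,I)$, where their Jacobian is block triangular and invertible. The implicit function theorem gives a solution $K^\circ$ at distance $O(\mu)$ from $(0,I)$. There the Hessian of $U+\mu W$ has $E$-block $\nabla^2U(0)+O(\mu)$. The Schur complement of that block is $\mu\nabla_\Theta^2W(0,I)+O(\mu^2)$. So the Hessian is positive definite for small $\mu>0$.

For small $\mu$ we also have $W>0$ at $K^\circ$, $K^\circ\in\mathcal B(r)$, and $|v_{K^\circ}(x)|\le\nu|x|$. By (2.2), $x^\top Px$ decreases by at least $(1-\nu^2)|x|^2$ at each step, which proves stability. The vectors $\psi(\zeta_j)=(\zeta_j,0)$ and $\psi(\xi_i)=(\xi_i,\tau b_i)$, $i\le p$, span $\mathbb R^{n+p}$. Thus $\mathbb E[\psi\psi^\top]\succ0$.

Finally, the argument of Step 3 shows that $V_K(x_0)$ is jointly smooth in $(K,C,x_0)$ when $K$ is near $K^\circ$ or $K^{\rm lin}$, $C$ is near zero, and $x_0$ is near an atom. Persistence follows from the implicit function theorem and the strict inequality $\mathcal C(K^\circ)>\mathcal C(K^{\rm lin})$. ∎

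### 4.3 Landscape and Convergence for Nearly Linear Plants

When $C\ne0$, the policy class need not contain an optimal controller. We constrain only the product $f=C\phi$, so arbitrary further features may be added with zero columns in $C$.

**Assumption 4.3.** We have ${\rm Lip}(f)\le\ell$ and ${\rm Lip}(f')\le\ell'$. Put $\varepsilon=\ell+\ell'D_0$.

Fix $r<r_*$, a certificate $(N,s)$, and a comparison radius $\bar r\in(0,r]$ with $s^2+h^2\bar r^2<1$. Then
$$\theta=\arcsin s+\arcsin(h\bar r)<\pi/2 .$$
From now on, $\varepsilon_0$ and $c$ denote positive constants that depend only on $(A,B,Q,R,r,\bar r,N,s)$. The value of $c$ may change from line to line.

**Theorem 4.4.** Let Assumption 4.3 hold with $\varepsilon\le\varepsilon_0$.

(a) There is a map $v^\star$ with ${\rm Lip}(v^\star)\le c\varepsilon$ such that the feedback $e_t=v^\star(x_t)$ attains $V^\star(x_0)$ whenever $|x_0|\le D_0$. If $x^\star$ is its trajectory from such an $x_0$, then every $\bar K\in\mathcal B(\bar r)$ satisfies
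$$\Delta_{\bar K}(x_0)\le c\sum_t|v_{\bar K}(x^\star_t)-v^\star(x_t^\star)|^2 .$$

(b) Every stationary point $K\in\mathcal B(r)$ satisfies
$$\mathcal C(K)-\mathcal C^\star\le\big(\sec^2\theta+c\varepsilon\big)\inf_{\bar K\in\mathcal B(\bar r)}\big(\mathcal C(\bar K)-\mathcal C^\star\big).$$

(c) For $K\in\mathcal B(r)$, $\bar K\in\mathcal B(\bar r)$ and $|x_0|\le D_0$,
$$\langle N^{-1}\nabla V_K(x_0),K-\bar K\rangle\ge c^{-1}\Delta_K(x_0)-c\,\Delta_{\bar K}(x_0),$$
$$\|\nabla V_K(x_0)\|_F^2\le c\,\ell_\psi^2D_0^2\,\Delta_K(x_0).$$

For every $(A,B,Q,R)$ we may take $r=\bar r=1/2$ and $N=I$, which gives $\sec^2\theta\le4$. As both radii shrink, $\sec^2\theta$ tends to one. By part (a), the optimal correction has slope below $\bar r$ when $\varepsilon$ is small, and the infimum in (b) is at most a constant times a regression error along optimal trajectories.

*Proof.* Fix $x_0$, and let $(x,e)$ and $(\bar x,\bar e)$ be the trajectories of $K$ and $\bar K$. Let $\mathcal J$, $e^\star$ and $H_x$ be as in Lemma 6.4. Put
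$$a=e-e^\star,\quad\bar a=\bar e-e^\star,\quad\delta=a-\bar a,\quad w=(v_K-v_{\bar K})(x),\quad q=\tfrac12\nabla\mathcal J(e).$$
By that lemma, $\Delta_K(x_0)$ and $\Delta_{\bar K}(x_0)$ equal $\|a\|^2$ and $\|\bar a\|^2$ up to factors $1\pm c\varepsilon$.

(a) Lemma 6.4 provides $v^\star$. Write $\bar a=v_{\bar K}(\bar x)-v_{\bar K}(x^\star)+(v_{\bar K}-v^\star)(x^\star)$. Then
$$\|\bar a\|\le(h\bar r+c\varepsilon)\|\bar a\|+\|(v_{\bar K}-v^\star)(x^\star)\| ,$$
and the bound follows because $h\bar r<1$.

(b) Let $y$ be the derivative of $e$ in the direction $N^{-\top}(K-\bar K)$, and let $F_t=v_K'(x_t)$. Termwise differentiation gives
$$y=FH_xy+N^{-\top}w,\qquad\langle N^{-1}\nabla V_K(x_0),K-\bar K\rangle=2\langle q,y\rangle .$$
Also $\delta-w=v_{\bar K}(x)-v_{\bar K}(\bar x)$. By (3.1) and Lemma 6.4,
$$\|y-w\|\le(s+c\varepsilon)\|y\|,\qquad\|\delta-w\|\le(h\bar r+c\varepsilon)\|\delta\|,\qquad\|a-q\|\le c\varepsilon\|a\| .\tag{4.3}$$

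After squaring and averaging over $x_0$, these inequalities also hold in the Hilbert space $L^2(\mathcal D;\ell_2)$. We work in that space. If $a=0$ or $\delta=0$, then $\|a\|\le\|\bar a\|$. Otherwise (4.3) shows that $w$, $y$ and $q$ are nonzero too.

An inequality $\|z-\hat z\|\le\lambda\|z\|$ with $\lambda<1$ bounds the angle between $z$ and $\hat z$ by $\arcsin\lambda$. Therefore
$$\angle(q,a)+\angle(\delta,w)+\angle(w,y)\le\theta+c\varepsilon .$$
Stationarity gives $\angle(q,y)\ge\pi/2$. The triangle inequality for angles now yields $\angle(a,\delta)\ge\pi/2-\theta-c\varepsilon$. Hence
$$\|\bar a\|=\|a-\delta\|\ge\cos(\theta+c\varepsilon)\,\|a\| ,$$
which proves (b).

(c) Return to a fixed $x_0$. By (4.3), $\|\delta\|/c\le\|y\|\le c\|\delta\|$ and $\langle\delta,y\rangle\ge\cos(\theta+c\varepsilon)\|\delta\|\|y\|$. Moreover, $\|q-\delta\|\le c\varepsilon\|\delta\|+2\|\bar a\|$. For small $\varepsilon_0$ it follows that
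$$\langle q,y\rangle\ge c^{-1}\|\delta\|^2-c\|\bar a\|\|\delta\| .$$
Young's inequality and $\|a\|^2\le2\|\delta\|^2+2\|\bar a\|^2$ give the first claim.

In an arbitrary direction $Z$, the derivative of $e$ is $-(I-FH_x)^{-1}Z\psi(x)$. By (3.1) and Lemmas 6.1 and 6.4, its norm is at most $c\,\ell_\psi D_0\|Z\|_F$. Pairing it with $2q$ gives the second claim. ∎

Part (c) is enough to analyze the algorithm, even though $\nabla\mathcal C$ need not be Lipschitz.

**Theorem 4.5.** Under the conditions of Theorem 4.4, let $\eta\le1/(c\,\ell_\psi^2D_0^2)$ and $\bar K\in\mathcal K\cap\mathcal B(\bar r)$. For every sequence of initial states with $|\xi_m|\le D_0$, the iterates (3.2) satisfy
$$\sum_{m<T}\Delta_{K^{(m)}}(\xi_m)\le c\sum_{m<T}\Delta_{\bar K}(\xi_m)+\frac c\eta\|K^{(0)}-\bar K\|_F^2 .$$
Suppose in addition that the $\xi_m$ are independent draws from $\mathcal D$, that $\mathcal C(\bar K)=\mathcal C^\star$, and that $\mathbb E[\psi\psi^\top]\succeq\sigma_xI$. Then
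$$\mathbb E\|K^{(m)}-\bar K\|_F^2\le(1-\eta\sigma_x/c)^m\|K^{(0)}-\bar K\|_F^2 .$$

In particular, if $\bar K$ is optimal from the states $\xi_m$, the total excess cost over all episodes is bounded. Excitation is needed only for the linear rate.

*Proof.* Projection is nonexpansive. Expand the square and apply Theorem 4.4(c). The step size bound absorbs the squared gradient, leaving
$$\|K^{(m+1)}-\bar K\|_F^2\le\|K^{(m)}-\bar K\|_F^2-\frac\eta c\Delta_{K^{(m)}}(\xi_m)+c\eta\,\Delta_{\bar K}(\xi_m).$$
Summation proves the first claim. If $\mathcal C(\bar K)=\mathcal C^\star$, then $\bar e=e^\star$ almost surely. The last term then vanishes, and
$$\Delta_K(x_0)\ge\tfrac12\|e-\bar e\|^2\ge\tfrac12|(K-\bar K)\psi(x_0)|^2 .$$
Taking conditional expectations proves the second claim. ∎

## 5 A Worked Example

The minima built in Theorem 4.2(b) have small excess cost. We now show that the loss just above $r_*$ can also be unbounded.

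We use unnormalized coordinates in this section. Consider $x_{t+1}=x_t+u_t$ with running cost $4x_t^2+3u_t^2$. Then $P=6$, $M=1/3$ and $r_*=1/h=1$. A policy with closed-loop map $\Phi$ lies in $\mathcal B(r)$ exactly when $|\Phi'-\frac13|\le\frac23r$ everywhere.

**Proposition 5.1.** For every $r>1$ and every $\Xi>0$, there are a smooth scalar kernel and a three-point distribution for which $\mathcal B(r)$ contains a nondegenerate local minimum of cost at least $\Xi\,\mathcal C^\star$. This minimum is globally exponentially stabilizing.

*Proof.* Fix $\nu>0$ with $1+3\nu<r$. Write $\Phi(x)=k_1x+k_2\phi(x)$. The minimum will be at $(k_1,k_2)=(m,1)$, with $m<1$ close to one.

Regard the cost as a function of the states, $V=\sum_t\big(4x_t^2+3(x_{t+1}-x_t)^2\big)$. On a positive geometric sequence with ratio $m$,
$$\partial V/\partial x_t=2(3m-1)(3-m)\,x_{t-1}>0\qquad(t\ge1).\tag{5.1}$$

*The first atom* is $x_0=1$. Let $\phi$ vanish at all the points $x_t=m^t$, so that $\partial_{k_2}V=0$. Let $\Phi$ be affine near each $x_t$, with slope $1+\nu$ for $t<T$, slope $-1/3$ for $t=T$, and slope $m$ afterwards. The derivatives $z_t=\partial_{k_1}x_t$ satisfy $z_0=0$ and $z_{t+1}=\Phi'(x_t)z_t+m^t$. Thus
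$$z_t=\frac{(1+\nu)^t-m^t}{1+\nu-m}\quad(t\le T),\qquad z_t=-\tfrac13m^{t-T-1}z_T+(t-T)m^{t-1}\quad(t>T).$$
Put $\lambda=m(1+\nu)>1$. By (5.1), $\partial_{k_1}V$ has the sign of
$$\sum_tm^tz_t=\frac{\lambda^T}{1+\nu-m}\Big(\frac\lambda{\lambda-1}-\frac m{3(1-m^2)}\Big)+O(1)\qquad(T\to\infty).$$
The bracket is negative for $m$ close to one. Fix $T$ large. The gradient from this atom then has signs $(-,0)$.

*The other atoms* are two distinct points $\xi_\pm\in(m,1)$, so the three geometric orbits are disjoint. Let $\phi=\pm\tau$ near $\xi_\pm$, which gives $x_1=m\xi_\pm\pm\tau$. Let $\phi(x)=\kappa(x-x_1)^2$ near $x_1$, and let $\phi=0$ near the later states.

For small $\tau>0$, all $\partial V/\partial x_t$ with $t\ge1$ remain positive. Moreover, $\partial_{k_1}x_t>0$ and $\partial_{k_2}x_t=\pm\tau m^{t-1}$ for $t\ge1$. The two gradients therefore have signs $(+,+)$ and $(+,-)$.

Choose positive weights for which the three gradients cancel. These weights do not depend on $\kappa$. The Hessian is a fixed matrix plus $\kappa$ times a positive combination of the outer products of $(\xi_+,\tau)$ and $(\xi_-,-\tau)$ with themselves. These vectors are independent, so the Hessian is positive definite for large $\kappa$.

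As in Step 3 of the proof of Theorem 4.2(b), for small $\tau$ we can realize all these local prescriptions with
$$-\tfrac13-\nu\le\Phi'\le1+2\nu,\qquad|\phi(x)|\le\tfrac{1-m}2|x| .$$
The policy then lies in $\mathcal B(r)$, and $\frac{3m-1}2|x|\le|\Phi(x)|\le\frac{1+m}2|x|$. The upper bound gives stability. The lower bound gives $V\ge4x_0^2/\big(1-(\frac{3m-1}2)^2\big)$, while $V^\star=6x_0^2$. The ratio tends to infinity as $m\to1$. ∎

## 6 Proofs

This section supplies the four lemmas used above.

### 6.1 Lemmas for Theorem 4.2

The first lemma is stated for nonlinear plants, so that it also serves Theorem 4.4.

**Lemma 6.1 (Stability).** Suppose $r$ has a certificate $(N,s)$. There are $c$, $\rho<1$ and $\ell_0>0$, depending only on $(A,B,Q,R,r,N,s)$, with the following property. If ${\rm Lip}(f)\le\ell_0$ and $K\in\mathcal B(r)$, then $|x_t|\le c\rho^t|x_0|$. Moreover, $V_K(x_0)$ and $\mathcal C$ are $C^1$ near $K$ and may be differentiated term by term.

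*Proof.* By (3.1) and the Neumann series, $\|(I-FH)^{-1}\|\le|N|/(1-s)$. Let $z_{t+1}=(M+BF_t)z_t$ with $|F_t|\le r$. The sequence $e=Fz$ solves $(I-FH)e=(F_tM^tz_0)_t$. This system is triangular, so its only solution is the one in $\ell_2$. Hence $\|z\|^2\le c|z_0|^2$.

Apply this bound starting from time $t$. The tails $\Sigma_t=\sum_{k\ge t}|z_k|^2$ satisfy $\Sigma_t\le c(\Sigma_t-\Sigma_{t+1})$, so they decay geometrically. Thus every product of $t$ matrices $M+BF_k$ has norm at most $c_1\rho_1^t$, for fixed $c_1$ and $\rho_1<1$. If each factor is perturbed by a matrix of norm at most $\mu$, expanding the product gives the bound $c_1(\rho_1+c_1\mu)^t$. Fix $\mu>0$ with $\rho=\rho_1+c_1\mu<1$.

For small $\ell_0$ and all policies near $K$, every Jacobian of the closed-loop map is such a perturbed factor. The map fixes zero, so $|x_t|\le c\rho^t|x_0|$. The chain rule then gives $|\partial_Kx_t|\le c\,\ell_\psi t\rho^{t-1}|x_0|$. The cost and its termwise derivative therefore converge uniformly near $K$, for bounded $x_0$. ∎

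The next lemma explains the definition of $r_*$.

**Lemma 6.2 (Duality).** If $r_1>r_*$, then every $p\times p$ matrix is a finite sum of gradients of patterns.

*Proof.* Scaling $e$ multiplies a gradient by an arbitrary nonnegative number, so these sums form a convex cone. Suppose the cone is not the whole space. Then some $L\ne0$ satisfies
$$\langle e,(I-FH)^{-1}Le\rangle\ge0\qquad\text{for all patterns.}\tag{6.1}$$

Take $e$ supported on $\{0,1\}$ and minimize over $F_1$. This gives
$$\langle e_0,Le_0\rangle+\langle e_1,Le_1\rangle\ge r_1|e_1|\,|BLe_0| .$$
Since $B$ is injective, we may fix $e_0$ with $BLe_0\ne0$. Letting $e_1$ tend to infinity along any ray shows that $L+L^\top\succ0$. Hence $N=L^{-\top}$ exists and satisfies $N+N^\top\succ0$.

Let $y$ be finitely supported. Choose a finitely supported $F$ with $|F_t|\le r_1$ and
$$\langle Ny_t,F_t(Hy)_t\rangle=r_1|Ny_t|\,|(Hy)_t|\qquad\text{for all }t .$$
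Put $e=L^{-1}(y-FHy)$. Then $(F,e)$ is a pattern, and (6.1) gives
$$0\le\langle e,y\rangle=\sum_t\langle Ny_t,y_t\rangle-r_1\sum_t|Ny_t|\,|(Hy)_t| .$$
By density, (2.3) holds with $r_1$. This contradicts $r_1>r_*$. ∎

**Lemma 6.3 (Bumps).** Let $F$ be a matrix, let $q$ be a homogeneous quadratic map, and let $\mu>0$. There is a smooth map $\beta$, supported in $\{|z|\le\mu\}$, that equals $Fz+q(z)$ near zero. It satisfies $|\beta|\le\mu$, and $\beta'$ is everywhere within $\mu$ of the segment $[0,F]$.

*Proof.* Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to one on $(-\infty,-1]$ and to zero on $[0,\infty)$. Put
$$\beta(z)=\chi_0\big(\lambda\log(|z|/\lambda)\big)\,(Fz+q(z)),\qquad\beta(0)=0 .$$
The cutoff is supported in $\{|z|\le\lambda\}$ and has gradient $O(\lambda/|z|)$. So $\beta=O(\lambda)$ and $\beta'=\chi_0F+O(\lambda)$. Take $\lambda$ small. ∎

### 6.2 A Lemma for Theorem 4.4

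Let $x=X(x_0,e)$ be the solution of (2.1). Let $\mathcal J(e)$ be its cost, with $x_0$ suppressed.

**Lemma 6.4 (Open-Loop Cost).** Under Assumption 4.3 with $\varepsilon\le\varepsilon_0$, the following hold for $|x_0|\le D_0$.

(a) The map $e\mapsto X(x_0,e)$ is $C^1$ on $\ell_2$ and $(h+c\ell)$-Lipschitz. Its derivative $H_x$ satisfies $\|H_x-H\|\le c\ell$.

(b) The cost $\mathcal J$ has a unique minimizer $e^\star$, and $\mathcal J(e^\star)=V^\star(x_0)$. For all $e\in\ell_2$,
$$\|\tfrac12\nabla\mathcal J(e)-(e-e^\star)\|\le c\varepsilon\|e-e^\star\|,$$
$$\big|\mathcal J(e)-V^\star(x_0)-\|e-e^\star\|^2\big|\le c\varepsilon\|e-e^\star\|^2 .$$

(c) There is a $c\varepsilon$-Lipschitz map $v^\star$, independent of $x_0$, with $e^\star_t=v^\star(x_t^\star)$.

*Proof.* (a) The operator $(\Gamma z)_t=\sum_{k<t}M^{t-1-k}z_k$ is bounded on $\ell_2$. The sequence $X(x_0,e)$ is the fixed point of
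$$x\mapsto(M^tx_0)_t+He+\Gamma\tilde f(x),$$
which is a contraction with factor $c\ell$. Hence $X(0,0)=0$ and
$$\|X(x_0,e)-X(\hat x_0,\hat e)\|\le c|x_0-\hat x_0|+(h+c\ell)\|e-\hat e\| .\tag{6.2}$$
Since $f'$ is bounded and Lipschitz, $f$ acts as a $C^1$ map on $\ell_2$. The implicit function theorem gives $H_x=(I-\Gamma\tilde f'(x))^{-1}H$. Thus $\|H_x-H\|\le c\ell$ and $\|H_x-H_{\hat x}\|\le c\ell'\|x-\hat x\|$.

(b) A control sequence has finite cost exactly when $e\in\ell_2$. In that case (2.2) gives
$$\mathcal J(e)=x_0^\top Px_0+\|e\|^2+\sum_tg(x_t).$$
So $\frac12\nabla\mathcal J(e)=e+\gamma(X(x_0,e))$, where $\gamma(x)=\frac12H_x^*\nabla g(x)$ and
$$\tfrac12\nabla g(x)=f'(x)^\top\tilde P(Ax+f(x))+A^\top\tilde Pf(x).$$
This formula and the bounds on $H_x$ yield $\gamma(0)=0$ and
$$\|\gamma(x)-\gamma(\hat x)\|\le c(\ell+\ell'\|\hat x\|)\,\|x-\hat x\|\qquad\text{for all }x,\hat x\in\ell_2 .\tag{6.3}$$
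The coefficient involves the norm of only one of the two sequences.

By (6.2), there is $c_0\ge1$ such that $\|X(x_0,e)\|\le c_0|x_0|$ whenever $\|e\|\le|x_0|$. We now allow $|x_0|\le c_0D_0$. By (6.3), for small $\varepsilon_0$ the map $e\mapsto-\gamma(X(x_0,e))$ is a contraction of the ball $\{\|e\|\le|x_0|\}$ into itself. Let $e^\star=e^\star(x_0)$ be its fixed point.

Apply (6.3) with $\hat x=X(x_0,e^\star)$. This proves the first inequality for every $e\in\ell_2$. Integrating along the segment from $e^\star$ to $e$ proves the second, with $\mathcal J(e^\star)$ in place of $V^\star(x_0)$. In particular, $e^\star$ is the unique global minimizer.

(c) By (6.2) and (6.3), for $|x_0|,|\hat x_0|\le c_0D_0$,
$$\|e^\star(x_0)-e^\star(\hat x_0)\|\le c\varepsilon\big(|x_0-\hat x_0|+\|e^\star(x_0)-e^\star(\hat x_0)\|\big).$$
Hence $x_0\mapsto e_0^\star(x_0)$ is $c\varepsilon$-Lipschitz on this ball. Define $v^\star$ by composing it with the projection onto the ball. An optimal trajectory from $|x_0|\le D_0$ stays in the ball, and its tails are optimal. Uniqueness therefore gives $e_t^\star=v^\star(x_t^\star)$. ∎

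## 7 Conclusions

For a linear plant with a non-nilpotent optimal closed loop, the Lipschitz distance from the Riccati policy to the spurious local minima, over all kernels and initial distributions, is exactly $r_*$. Inside that radius, a small nonlinearity in the plant leaves every stationary point quasi-optimal, with constants that do not depend on the features.

For $C\ne0$ our bound is multiplicative, and it does not assert the exact optimality within the class that [1] obtains under its excitation condition. We have not determined whether the factor $\sec^2\theta$ is optimal, or the exact threshold when $M$ is nilpotent. The kernels in our counterexamples are built for the plant, so a particular kernel may have a larger benign region.

## References

[1] Y. Han, M. Razaviyayn and R. Xu. Policy gradient converges to the globally optimal policy for nearly linear-quadratic regulators. arXiv:2303.08431, 2023.

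[2] G. Qu, C. Yu, S. Low and A. Wierman. Combining model-based and model-free methods for nonlinear control: A provably convergent policy gradient approach. arXiv:2006.07476, 2020.

[3] M. Fazel, R. Ge, S. Kakade and M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. *ICML*, 2018.

[4] J. Bhandari and D. Russo. Global optimality guarantees for policy gradient methods. arXiv:1906.01786, 2019.

[5] C. X. Chen and A. Agazzi. A homotopic approach to policy gradients for linear quadratic regulators with nonlinear controls. arXiv:2112.07612, 2021.

[6] J. A. Rodriguez-Gil and C. A. Uribe. Training dynamics and induced preconditioning of ReLU policy gradient for scalar LQR. arXiv:2604.22138, 2026.

[7] S. Shakeri, P. Baranyi and M. Mesbahi. Hidden star-convexity in policy optimization for gain-scheduled LQR: Extended version. arXiv:2608.02493, 2026.

[8] L. Ljung. On positive real transfer functions and the convergence of some recursive schemes. *IEEE Trans. Automat. Control* 22, 1977.

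[9] M. Hardt, T. Ma and B. Recht. Gradient descent learns linear dynamical systems. *J. Mach. Learn. Res.* 19, 2018.

[10] G. Zames. On the input-output stability of time-varying nonlinear feedback systems, Parts I and II. *IEEE Trans. Automat. Control* 11, 1966.

[11] A. Megretski and S. Treil. Power distribution inequalities in optimization and robustness of uncertain systems. *J. Math. Systems Estim. Control* 3, 1993.

[12] R. E. Kalman. When is a linear control system optimal? *J. Basic Engineering* 86, 1964.

[13] J. Céa. Approximation variationnelle des problèmes aux limites. *Ann. Inst. Fourier* 14, 1964.

[14] N. Srebro, K. Sridharan and A. Tewari. Smoothness, low noise and fast rates. *NeurIPS*, 2010.
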